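# From coarse training to correct mode weights: Dimension thresholds for diffusion samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many time steps are needed to train a diffusion sampler that is afterwards run in continuous time. For mixtures of smooth, strongly log-concave distributions on $\mathbb R^d$, with arbitrary weights and no separation assumption, we determine the dependence on $d$ up to logarithmic factors. For the standard Euler–Maruyama KL objective, the threshold is $d$. Below it, the global optimum can lose half of the target's mass, however the time steps are placed. The cause is that discretization reweights each mode according to its own ELBO gap. We then show that injecting half of each step's noise before evaluating the drift lowers the threshold to $\sqrt d$, with no additional drift evaluations in training. This exponent is sharp for the modified scheme.

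## 1 Introduction

We consider sampling from a density $p$ on $\mathbb R^d$ that is known up to normalization. Diffusion samplers learn, without data, the drift of a stochastic differential equation (SDE) whose terminal law should be $p$ (Zhang & Chen, 2022; Vargas et al., 2023; Richter & Berner, 2024). Training trajectories must be simulated, so the cost of an iteration is proportional to the number $N$ of time steps.

Berner et al. (2026) proved that, for a fixed drift, the discrete training objectives converge as the grid is refined. They also observed that a drift trained on a coarse *random* grid performs well when integrated finely, and they proposed this as a route to high-dimensional problems. Their results leave open how $N$ must grow with $d$ for the *learned* drift to be correct. (Related work is discussed in Appendix A.)

The obstacle is that a coarse chain pays a discretization cost of order $d/N$, and this cost depends on the shape of the mode in which it ends. The optimizer treats it as additional energy. Our contributions are as follows.

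1. We show that Euler–Maruyama training with $N\ll d/\log d$ collapses on a mixture of two Gaussians, for every law of the time grid (Theorem 3.1).
2. We identify the learned mode weights once $N$ exceeds $\sqrt d$ by logarithmic factors. Mode $k$ is reweighted by $e^{-\Gamma_k}$, where $\Gamma_k$ is its optimal ELBO gap in isolation (Theorem 3.2).
3. We show that *staggering* the noise recovers the continuous-time sampler with $\tilde O(\sqrt d)$ training steps (Theorem 3.3), and that this scheme needs that many (Theorem 3.1).

The table summarizes the thresholds for fixed accuracy, a fixed number of modes, fixed curvature bounds, and means of size polynomial in $d$.

| Training scheme | Optimum collapses for some target | Optimum is accurate for all targets |
|---|---|---|
| Euler–Maruyama | $N\lesssim d/\log d$ | $N\gtrsim d\log d$ |
| Staggered | $N\lesssim\sqrt{d/\log d}$ | $N\gtrsim\sqrt d\,\log^3d$ |

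## 2 Diffusion samplers in continuous and discrete time

### 2.1 Continuous-time setting: Bridges to a mixture

Fix $L,R\ge1$. The target is $p=\sum_{k=1}^K\pi_kp_k$, where $p_k\propto e^{-\mathcal E_k}$ has mean $m_k$, the energy $\mathcal E_k$ is $C^2$, and

$$L^{-1}I\preceq\nabla^2\mathcal E_k\preceq LI,\qquad |m_k|\le R.\tag{1}$$

Let $f$ and $f_k$ be the densities of $p$ and $\pi_kp_k$ with respect to $\mathcal N(0,I)$. Write $P_v\psi(x)=\mathbb E\psi(x+\sqrt v\,\xi)$, where $\xi$ always denotes a standard Gaussian vector, and set

$$\phi(\cdot,t)=\log P_{1-t}f,\qquad \phi_k(\cdot,t)=\log P_{1-t}f_k.$$

As in the experiments of Berner et al. (2026), the target path measure $\mathbb Q$ is the Brownian bridge from $0$ to $p$. It is the law of the Föllmer process $\mathrm dX_t=\nabla\phi(X_t,t)\,\mathrm dt+\mathrm dW_t$ with $X_0=0$. We write $\mathbb P^u$ for the law obtained with another drift $u$, and $\mathbb W=\mathbb P^0$.

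### 2.2 Discrete-time setting: Euler–Maruyama and staggered policies

**Chains and loss.** Let $0=t_0<\dots<t_N=1$ be a grid, independent of the noise, with steps $w_n=t_{n+1}-t_n$. For $\gamma\in\{0,\frac12\}$, a policy $a(z,t)$ defines a chain by $\widehat X_0=0$ and

$$Z_n=\widehat X_n+\sqrt{\gamma w_n}\,\xi_n,\qquad \widehat X_{n+1}=Z_n+w_n\,a(Z_n,t_n)+\sqrt{(1-\gamma)w_n}\,\xi_n'.\tag{2}$$

Policies are Borel functions with finite expected control cost. The loss is

$$J(a)=\mathbb E\Big[\tfrac12\sum_nw_n|a(Z_n,t_n)|^2-\log f(\widehat X_N)\Big].\tag{3}$$

The case $\gamma=0$ is Euler–Maruyama. There $J$ is the trajectory KL divergence, or ELBO gap, and its gradient is also the one followed by on-policy trajectory balance and VarGrad. We call $\gamma=\frac12$ the *staggered* scheme. In that case $J$ is a control objective and need not be nonnegative. In both cases, an unknown normalizing constant only shifts $J$.

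**Time grids.** For $0<\delta\le\frac12$, define

$$t^+=\min\{1,\ e^\delta(t+R^{-2})-R^{-2}\},\qquad w(t)=t^+-t.$$

The *geometric grid* is the orbit of $0$ under $t\mapsto t^+$. The *random geometric grid* starts with $t_1=R^{-2}(e^{U\delta}-1)$, where $U$ is uniform on $(0,1]$, and continues with $t_{n+1}=t_n^+$. Both have

$$N\le2+\delta^{-1}\log(1+R^2).$$

A random grid is *covering* if $\mathbb E\sum_{n\ge1}w_nF(t_n)\ge\frac12\int_0^1(1-t)F(t)\,\mathrm dt$ for all $F\ge0$. The random geometric grid is covering, because its interior points have intensity $1/(\delta(t+R^{-2}))$. So is the Equidistant scheme of Berner et al. (2026), with its numerical margin set to zero.

**From policies to SDEs.** The drift used at inference is the mean displacement of the chain per unit time:

$$\hat u(x,t)=\mathbb E\,a\big(x+\sqrt{\gamma w(t)}\,\xi,\ t\big).\tag{4}$$

For Euler–Maruyama, on any grid, this is simply $\hat u=a$.

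## 3 Dimension thresholds

Throughout, $c$ and $C$ denote positive absolute constants. All proofs are in Appendix B.

### 3.1 Mode collapse at the optimum

**Theorem 3.1 (Collapse).** *Let $p=\frac12\mathcal N(0,I)+\frac12\mathcal N(m,\frac12I)$ with $|m|^2\le d$, and let the grid have at most $N\le d$ steps. Consider either of the following cases:*

- *$\nu=1$: $\gamma=0$, with an arbitrary random grid;*
- *$\nu=2$: $\gamma=\frac12$, with a random geometric grid and $R\ge|m|$.*

*Every policy with $J(a)\le J(0)$ satisfies*

$$\mathbb E\sum_nw_n|a(Z_n,t_n)|^2\le CN^2e^{-cd/N^\nu}.$$

*If, in addition, the grid is covering and $|a(\cdot,t)|\le B$ for $t>0$, then*

$$D_{\rm KL}(\mathbb W\,\|\,\mathbb P^{\hat u})\le C(1+B)^2Ne^{-cd/N^\nu}.$$

*For minimizers of $J$ on a random geometric grid, one may take $B=C\sqrt d$.*

Thus, when $N^\nu\le cd/\log d$, the optimal sampler is asymptotically a Brownian motion. The total variation distance between its output and $p$ tends to $\frac12$. Neither more capacity nor better minimization of $J$ can help, because the theorem covers every policy that does at least as well as the zero policy.

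### 3.2 The learned mode weights

For the remaining results, put $\varepsilon=\delta L\sqrt d$ and $\ell=\log(2dKLR/\delta)$. Assume that

$$L\varepsilon\ell^2\le c\tag{5}$$

for a sufficiently small $c$. This requires about $\sqrt d$ steps, so ELBO gaps can still be nearly of order $\sqrt d$.

**Theorem 3.2 (Reweighting by ELBO gaps).** *Assume (1) and (5), and use $\gamma=0$ on the geometric grid. Let $\Gamma_k$ be the minimum of $J$ for the target $p_k$ alone. For a minimizer of $J$ with target $p$, let $\hat\pi_k=\mathbb E[(\pi_kp_k/p)(\widehat X_N)]$ be the weight it gives to mode $k$. Then*

$$\sum_k\Big|\hat\pi_k-\frac{\pi_ke^{-\Gamma_k}}{\sum_j\pi_je^{-\Gamma_j}}\Big|\le C\ell\sqrt\varepsilon.$$

Collapse is therefore not special to the example above. It occurs whenever the gaps of two modes differ by much more than their log-weights. Translating a mode does not change its gap, so benchmarks whose modes all have the same shape do not exhibit this reweighting.

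### 3.3 Recovery of the continuous-time sampler

**Theorem 3.3 (Recovery).** *Assume (1) and (5), and let $a$ minimize $J$ on the random geometric grid.*

*(a) For the staggered scheme,*

$$D_{\rm KL}(\mathbb Q\,\|\,\mathbb P^{\hat u})\le C(K+L)\,L\sqrt d\,\delta\,\ell^2.$$

*(b) For Euler–Maruyama, if also $dL^2\delta\le c$, then*

$$D_{\rm KL}(\mathbb Q\,\|\,\mathbb P^{\hat u})\le C(K+L)\big(L\sqrt d\,\delta\,\ell^2+L^2d\,\delta\big).$$

By data processing, the same bounds hold for the terminal laws.

**Training versus inference.** Even for the target $\mathcal N(0,\frac12I)$, every $N$-step Euler–Maruyama sampler has ELBO gap at least $cd/N$, by (8) below. Part (a) shows that about $\sqrt d$ training steps nevertheless suffice to determine the continuous-time drift.

**Idea of the proof.** The optimal value of (3) is computed by alternating heat and Hopf–Lax steps. Staggering turns this Lie–Trotter splitting into a Strang splitting, which handles a single mode. The main difficulty is passing to mixtures, whose curvature need not be bounded independently of $d$. In one step, the policy can gain about $\varepsilon^2$ by adapting its choice of mode to the noise. Summing this over all steps gives $d\delta$ again. We show that such gains and losses can be charged to the entropy of the mode label, so that their total is only $O(\varepsilon\ell^2)$.

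## 4 Conclusion

Coarse training can save a polynomial factor in high dimension, but whether it does depends on the integrator. For multimodal targets, Euler–Maruyama training needs about $d$ steps and staggered training about $\sqrt d$.

Theorems 3.2 and 3.3 concern global minimizers of the population loss. They do not address the difficulty of finding these minimizers, or the numerical error of evaluating (4) and integrating the SDE at inference. We do not claim that the dependence on $K$, $L$ or the accuracy is optimal. It remains open whether other integrators or off-policy objectives can go below $\sqrt d$.

## A Additional related work

**Mode collapse.** Soletskyi et al. (2024) and Fogliani et al. (2026) study collapse caused by the training dynamics of variational inference. Sheng et al. (2025) prove collapse at the optimum of the mean-field family. In Theorem 3.1 the drift is unrestricted, and time discretization is the only cause.

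**Discretization during training.** Gritsaev et al. (2025) learn transition variances to improve few-step samplers. Park & Tu (2025) identify an Euler–Maruyama bias in one-step BSDE losses and remove it by Heun integration. Neither work gives a dimension threshold for the optimizer.

**Splitting methods.** Huang et al. (2018) analyze a Hopf–Lax and heat splitting for bounded Lipschitz data. Jakobsen et al. (2019) bound the value error of piecewise constant controls. Symmetric splitting is due to Strang (1968), and a related placement of the noise appears in the Langevin integrator of Leimkuhler & Matthews (2013). Our contribution is the dimension-explicit analysis of the optimal policy for mixtures, rather than the splitting itself.

**Discretization during inference.** Fast rates are known when the drift or an accurate score is given, including $\sqrt d$ rates and polylogarithmic dependence on the accuracy (Jiao et al., 2025; Chen et al., 2026; Lin et al., 2026). In our problem the drift is the optimizer of a discretized loss, and it exploits the discretization error.

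## B Theory details

### B.1 Notation and curvature bounds

Write $\operatorname{LSE}_k(x_k)=\log\sum_ke^{x_k}$ and $\operatorname{Ent}(r)=-\sum_kr_k\log r_k$. Set

$$\rho=L\sqrt d,\qquad\theta(t)=\min\{t+R^{-2},1/\rho\},\qquad b=\begin{cases}dL^2\delta,&\gamma=0,\\ \varepsilon,&\gamma=\frac12.\end{cases}$$

We repeatedly use $L\le\rho\le1/\theta$, $w\le4\delta$, $w(t)\le4\varepsilon\theta(t)$ and $N\le e^\ell$. Under (5), also $\theta Lb\le1$. The constant in (5) is chosen last.

Let $H_w\psi(z)=\max_a[\psi(z+wa)-\frac w2|a|^2]$ be the Hopf–Lax operator. The Hessian of $\log f_k$ lies between $-LI$ and $(1-1/L)I$. The operator $P_v$ preserves Hessian bounds. The operator $H_w$ preserves the lower bound and turns an upper bound $\beta$ into $\beta/(1-w\beta)$.

Hence any composition of these operators with total Hopf–Lax time at most $1$ maps $\log f_k$ to a $C^2$ function whose Hessian has operator norm at most $L$. The same bound holds for $\phi_k$, by the Brascamp–Lieb and Cramér–Rao inequalities for the law of the endpoint given $X_t$. The lower bound is also preserved by $\operatorname{LSE}$, so the corresponding functions for the mixture are $L$-semiconvex.

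### B.2 Dynamic programming

Set $\phi^\delta(\cdot,1)=V(\cdot,1)=\log f$ and, with $w=w(t)$,

$$V(\cdot,t)=H_wP_{(1-\gamma)w}\phi^\delta(\cdot,t^+),\qquad\phi^\delta(\cdot,t)=P_{\gamma w}V(\cdot,t).$$

These are the optimal values of terminal reward minus control cost, starting from $Z_n$ and $\widehat X_n$ respectively. Randomized and history-dependent policies cannot exceed them. Define $V_k$ and $\phi^\delta_k$ in the same way from $f_k$.

**Minimizers.** On the random geometric grid, $J$ is a term depending only on the first action plus the sum of the nonnegative Bellman regrets for $n\ge1$. Choosing optimal actions measurably gives a minimizer. The grid points have positive intensity, and each $Z_n$ with $n\ge1$ has a positive density. So every minimizer attains the maximum in $H_w$ for almost every $(z,t)$. We modify it on a null set so that this holds for all $t>0$ and all $z$.

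Using the action $a-y/w$ at $z+y$ shows that $V(z+y,t)\ge V(z,t)+a(z,t)\cdot y-|y|^2/(2w)$. By semiconvexity, $1/w$ can be replaced by $L$. Averaging over $z$ gives

$$\phi^\delta(x+y,t)\ge\phi^\delta(x,t)+\hat u(x,t)\cdot y-\tfrac L2|y|^2.\tag{6}$$

Since $V$ has quadratic growth uniformly in $t$, both $a$ and $\hat u$ have linear growth. Thus $\mathbb P^{\hat u}$ is well defined and Girsanov's theorem applies.

**Rounds.** Put $w_N=0$, $Z_N=\widehat X_N$, $v_{-1}=\gamma w_0$ and $v_n=(1-\gamma)w_n+\gamma w_{n+1}$. A *round* consists of a drift move $Y=Z_n+wa$ followed by a noise move $Z_{n+1}=Y+\sqrt v\,\xi$, where $w=w_n$ and $v=v_n$. Along an orbit of $t\mapsto t^+$ we have $w/2\le v\le e^\delta w$.

Let $M_k$ be $V_k(Z_n,t_n)$ minus the control cost accumulated so far. Let $u_k=\nabla V_k(Z_n,t_n)$ and $D_{kj}=u_k-u_j$. A superscript $-$ denotes these quantities after the drift move, computed from $P_vV_k(\cdot,t_{n+1})$ at $Y$. A superscript $+$ denotes them after the noise move. With expectations conditional on the past,

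$$\begin{gathered}\mathbb EM_k^+=M_k^-,\qquad\mathbb Eu_k^+=u_k^-,\qquad\mathbb E|D_{kj}^+-D_{kj}^-|^2\le4\rho^2v,\\ \big|M_k-M_k^--\tfrac w2|a-u_k|^2\big|\le\tfrac{Lw^2}2|a-u_k|^2,\qquad|u_k^--u_k|\le Lw|a-u_k|.\end{gathered}\tag{7}$$

The variance bound is the Gaussian Poincaré inequality. The second line holds because the Hopf–Lax objective is maximized at $a=u_k$ and has Hessian between $-w(1+Lw)I$ and $-w(1-Lw)I$.

### B.3 Proofs of the main results

The lemmas used here are proved in B.4.

**Proof of Theorem 3.1.** Condition on the grid and put $s=\sum_nw_n^{\nu+1}\ge N^{-\nu}$. We discount the control cost by the factor $1-\tau$, where $\tau=c_0N^{-\nu}$. Equivalently, we use durations $w_n'=w_n/(1-\tau)$ and actions $a'=(1-\tau)a$. Define

$$\sigma_n=1+\sum_{i\ge n}w_i'\in[1,3],\qquad\psi_n(z)=-\frac{|z-2m|^2}{2\sigma_n}+|m|^2+\frac d2\Big(\log2-\sum_{i\ge n}\frac{v_i}{\sigma_{i+1}}\Big).$$

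Then $2f=1+e^{\psi_N}$ and $\psi_n=H_{w_n'}P_{v_n}\psi_{n+1}$.

When $\tau=0$, the sum $\sum_{i\ge-1}v_i/\sigma_{i+1}$ approximates $\int_0^1(2-t)^{-1}\mathrm dt=\log2$. It is the right-endpoint rule if $\nu=1$ and the trapezoidal rule if $\nu=2$. The first two derivatives of the integrand are at least $\frac14$, so the rule overestimates by at least $cs$. Discounting changes $P_{v_{-1}}\psi_0(0)$ by $O(\tau d)$. For small $c_0$, therefore,

$$P_{v_{-1}}\psi_0(0)\le-cds.\tag{8}$$

For predictable $\chi_n\in\{0,1\}$, define the centered variables

$$O_n=\sqrt{v_n}\,a_n'\cdot\xi-\chi_nv_n(|\xi|^2-d)/(2\sigma_{n+1}),$$

where $\xi$ is the noise of round $n$. Let $A_n=-\sum_{i<n}(\frac12w_i'|a_i'|^2+O_i)$ and $A_n'=A_n+\psi_n(Z_n)$. Write $\zeta=\mathbb E\sum_nw_n|a_n|^2$. Since $J(a)\le J(0)\le\log2$,

$$\tfrac\tau2\zeta\le\log2-J(a)+\tfrac\tau2\zeta=\mathbb E\log(e^{A_N}+e^{A_N'})\le\tfrac1\lambda\log\big(\mathbb Ee^{\lambda A_N}+\mathbb Ee^{\lambda A_N'}\big)$$

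for $0<\lambda\le1$. In this display the expectations include the grid. For the first claim it suffices to show, for each grid and a small absolute $\lambda$, that $\mathbb Ee^{\lambda A_N}\le1$ and $\mathbb Ee^{\lambda A_N'}\le Ce^{-cds}$.

Put $u=\nabla\psi_n(Z_n)$. The drift move lowers $A'$ by at least $\frac w2|a'-u|^2$, and the gradient after that move differs from $a'$ by at most $3|a'-u|$. Lemma B.1 gives the conditional bounds

$$\begin{aligned}\log\mathbb Ee^{\lambda(A_{n+1}-A_n)}&\le-\tfrac{\lambda w}2|a'|^2+\lambda^2\big(v|a'|^2+\chi_ndv^2\big),\\ \log\mathbb Ee^{\lambda(A_{n+1}'-A_n')}&\le-\tfrac{\lambda w}2|a'-u|^2+\lambda^2\big(9v|a'-u|^2+(1-\chi_n)dv^2\big).\end{aligned}\tag{9}$$

*Case $\nu=1$.* Take $\chi_n=0$. Here $v=w$, so (8) and (9) give $\mathbb Ee^{\lambda A_N}\le1$ and $\mathbb Ee^{\lambda A_N'}\le e^{-c\lambda ds+\lambda^2ds}$, as required.

*Case $\nu=2$.* Set $O_0=0$ instead, so that $A_1\le0$. For $\psi=-|\cdot|^2/(2\sigma)$,

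$$\lambda^{-1}\log P_ve^{\lambda\psi}=-\frac{|\cdot|^2}{2(\sigma+\lambda v)}-\frac d{2\lambda}\log(1+\lambda v/\sigma).$$

Apply this to the first two noise moves and maximize over the action between them. Their total variance is $\bar v\le C\delta R^{-2}$, and $s\ge c\delta^2$ on this grid. Hence, for small $\lambda$,

$$\log\mathbb Ee^{\lambda A_1'}\le-c\lambda ds+C\lambda^2(\bar v|m|^2+d\bar v^2)\le C-\tfrac c2\lambda ds.$$

For $n\ge1$ we have $v\le2w$. Take $\chi_n=\mathbf 1\{|a'|^2\ge16\lambda dw\}$. For small $\lambda$, the first bound in (9) is nonpositive. The second is at most $d$, and it is positive only if $|a'|^2$ and $|a'-u|^2$ are both below $16\lambda dw$. That forces $|Z_n-2m|^2\le576\lambda dw_n$.

Conditionally on the past before the preceding noise move, tilting by $e^{\lambda A_n'}$ leaves $Z_n$ Gaussian, with variance at least $w_n/4$ per coordinate. So this ball has tilted probability at most $(C\lambda)^{d/2}\le e^{-2d}$. Therefore $\mathbb Ee^{\lambda A_{n+1}'}\le(1+e^{-d})\,\mathbb Ee^{\lambda A_n'}$. Since $N\le d$, the first claim follows.

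*The deployed sampler.* The KL divergence of the controlled chain from the uncontrolled one is $\mathbb E\sum_nw_n^2|a_n|^2/(2v_n)\le\zeta$. Let $F(t)=\mathbb E|\hat u(W_t,t)|^2\le B^2$. Covering, Jensen's inequality and Pinsker's inequality give

$$\tfrac12\int_0^1(1-t)F(t)\,\mathrm dt\le\zeta+B^2\sqrt\zeta.$$

If $\zeta\le1$, splitting the integral at $1-\zeta^{1/4}$ yields $\int_0^1F\le C(1+B)^2\zeta^{1/4}$. If $\zeta>1$, that bound is trivial. Girsanov's theorem gives the second claim.

Finally, this target has $L=2$ and $-\log2\le V\le2d$. The subgradient inequality preceding (6) then gives $|a|^2\le Cd$ for minimizers. ∎

**Proof of Theorem 3.2.** We have $\phi_k^\delta(0,0)=\log\pi_k-\Gamma_k$. Let $\tilde\pi_k\propto\pi_ke^{-\Gamma_k}$. Since $\nabla\phi_k(0,0)=m_k$, Lemma B.2 shows that Lemma B.4 applies at $(0,0)$ with $r=\tilde\pi$. Thus

$$\phi^\delta(0,0)\ge\operatorname{LSE}_k\phi_k^\delta(0,0)-C\varepsilon\ell^2.$$

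For $s\in\mathbb R^K$, evaluate the optimal policy on the reward $\log\sum_ke^{s_k}f_k$. By Jensen's inequality, its value is at least $\phi^\delta(0,0)+s\cdot\hat\pi$. By Lemma B.3, which does not use normalization, its value is at most $\operatorname{LSE}_k(s_k+\phi^\delta_k(0,0))+C\varepsilon\ell$. Hoeffding's lemma now gives

$$s\cdot(\hat\pi-\tilde\pi)\le C\varepsilon\ell^2+\tfrac12\|s\|_\infty^2.$$

Take $s_k=\ell\sqrt\varepsilon\,\operatorname{sign}(\hat\pi_k-\tilde\pi_k)$. ∎

**Proof of Theorem 3.3.** Let $\eta=\varepsilon\ell^2+b\le\frac1{16}$. Fix $(x,t)$ and suppress $t$. At $x$, put

$$r_k=e^{\phi_k-\phi},\qquad\ell_k=-\log r_k,\qquad e_k=\nabla\phi_k-\nabla\phi,\qquad q=\hat u-\nabla\phi.$$

*Step 1: an inequality for the drift error.* By Lemma B.3, $\phi^\delta\le P_{\gamma w}\operatorname{LSE}_kV_k+C\eta$. Let $F_k(\xi)$ be the centered version of $(V_k-\sum_jr_jV_j)(x+y+\sqrt{\gamma w}\,\xi)$. Removing a common centered term does not change the expectation of an $\operatorname{LSE}$. Jensen's inequality and Lemma B.1 therefore give

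$$\phi^\delta(x+y)\le\operatorname{LSE}_k\big(\phi_k^\delta(x+y)+\operatorname{Var}F_k\big)+C\eta.$$

By the Poincaré inequality and Lemma B.2, $\operatorname{Var}F_k\le Cw(|e_k|^2+L^2|y|^2+Lb)+C\varepsilon^2$. Replace $\phi_k^\delta$ by $\phi_k$, expand around $x$, and combine with (6). This gives, for every $y$,

$$q\cdot y\le\phi(x)-\phi^\delta(x)+\log\sum_kr_ke^{e_k\cdot y+Cw|e_k|^2}+CL|y|^2+C\eta.\tag{10}$$

*Step 2: typical points.* Call $x$ *good* if, for all $k,j$,

$$\theta|e_k-e_j|^2\le640\ell+16(\ell_k+\ell_j).$$

By Lemma B.5 and Markov's inequality, $X_t$ is good with $\mathbb Q$-probability at least $1-2e^{-18\ell}$. At a good point, Lemmas B.2 and B.4 give $\phi(x)-\phi^\delta(x)\le C\eta$.

Averaging the defining inequality over $j\sim r$ gives $\theta|e_k|^2\le C(\ell+\ell_k)$. So the term $Cw|e_k|^2$ in (10) is at most $\beta(\ell+\ell_k)$, where $\beta=C\varepsilon\le\frac12$. By Hölder's inequality, the logarithm in (10) is at most

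$$2\beta\ell+(1-\beta)\log\sum_kr_ke^{e_k\cdot y/(1-\beta)}.$$

Define $T^2=L+\sum_k|e_k|^2/(4+\ell_k)^2$. If $|y|\le1/(4T)$, each exponent in the last sum has absolute value at most $2+\ell_k/2$. Using $e^s\le1+s+s^2e^{|s|}$ and $\sum_kr_ke_k=0$, that sum is at most

$$1+C|y|^2\sum_k\sqrt{r_k}\,|e_k|^2\le1+CT^2|y|^2.$$

Hence $q\cdot y\le C\eta+CT^2|y|^2$. Taking $y$ parallel to $q$, of length $\sqrt\eta/T$, gives $|q|^2\le C\eta T^2$.

Under $\mathbb Q$ we have $\mathrm d\ell_k=\frac12|e_k|^2\mathrm dt-e_k\cdot\mathrm dW$. The process $1/(4+\ell_k)$ lies in $(0,\frac14]$ and has drift at most $-|e_k|^2/(4(4+\ell_k)^2)$. Consequently $\mathbb E_{\mathbb Q}\int_0^1T^2\,\mathrm dt\le L+K$.

*Step 3: the remaining points.* We always have $\phi^\delta\ge\max_k\phi_k^\delta\ge\phi-\log K-Cb$. So (10) with $|y|=1$ gives $|q|\le C(L+\ell+\max_k|e_k|^2)$.

The map $\nabla\phi_k$ is $L$-Lipschitz and has mean $m_k$ along the bridge to $p_k$. Along each of these bridges, $\|X_t\|_{L^8}\le C(R+\sqrt{Ld})$. It follows that $\|\max_k|e_k|\|_{L^8(\mathbb Q)}\le Ce^{2\ell}$. By Cauchy–Schwarz, the points that are not good contribute at most $Ce^{8\ell}e^{-9\ell}\le C\eta$ to $\mathbb E_{\mathbb Q}|q|^2$.

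Therefore $D_{\rm KL}(\mathbb Q\|\mathbb P^{\hat u})=\frac12\mathbb E_{\mathbb Q}\int_0^1|q|^2\,\mathrm dt\le C(K+L)\eta$. This proves both parts. ∎

### B.4 Technical lemmas

Lemmas B.2–B.5 assume (1) and (5).

**Lemma B.1 (Gaussian exponential moments).** *If $\|\nabla^2F\|_{\rm op}\le\kappa<1$ everywhere, then*

$$\frac{\operatorname{Var}F(\xi)}{2(1+\kappa)}\le\log\mathbb Ee^{F(\xi)-\mathbb EF(\xi)}\le\frac{\operatorname{Var}F(\xi)}{2(1-\kappa)}.$$

*Proof.* The variational formula of Boué & Dupuis (1998), see also Lehec (2013), states that

$$\log\mathbb Ee^{F(W_1)}=\sup_a\mathbb E\Big[F\Big(W_1+\int_0^1a_s\,\mathrm ds\Big)-\frac12\int_0^1|a_s|^2\,\mathrm ds\Big],$$

where $a$ ranges over adapted square-integrable processes. Let $g_s=\mathbb E[\nabla F(W_1)\mid\mathcal F_s]$, so that $\operatorname{Var}F=\mathbb E\int|g_s|^2$. By Taylor's theorem, the objective differs from $\mathbb EF+\mathbb E\int(g_s\cdot a_s-\frac12|a_s|^2)$ by at most $\frac\kappa2\mathbb E\int|a_s|^2$. Optimizing over $a$ gives both bounds. ∎

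**Lemma B.2 (One mode).** *Everywhere, $|\phi_k^\delta-\phi_k|\le Cb$ and $|\nabla\phi_k^\delta-\nabla\phi_k|^2\le CLb$.*

*Proof.* The second bound follows from the first, because the difference has Hessian norm at most $2L$.

Let $\psi=\phi_k(\cdot,t^+)$, $\mathcal S=P_{\gamma w}H_wP_{(1-\gamma)w}$ and $\mathcal T\psi=\log P_we^\psi=\phi_k(\cdot,t)$. The operator $\mathcal S$ is nonexpansive in the supremum norm, so the one-step errors add.

Both operators $\mathcal O\in\{\mathcal S,\mathcal T\}$ satisfy

$$\mathcal O(\psi+\langle y,\cdot\rangle)(x)=\mathcal O\psi(x+wy)+y\cdot x+\tfrac w2|y|^2.$$

The equation $y=\nabla P_w\psi(x+wy)$ has a solution, because its right side is a contraction in $y$. After subtracting the corresponding linear function, we may assume that $\nabla P_w\psi(x)=0$.

Let $\omega(s)=\mathbb E|\nabla P_{w-s}\psi(x+W_s)|^2$. Then $\omega(0)=0$ and $\operatorname{Var}\psi(x+W_w)=\int_0^w\omega$. The derivative $\omega'(s)=\mathbb E\|\nabla^2P_{w-s}\psi(x+W_s)\|_F^2$ is nondecreasing and at most $\rho^2$. Lemma B.1 and the expansion $H_wg-g=\frac w2|\nabla g|^2(1+O(Lw))$ give

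$$\mathcal T\psi(x)-\mathcal S\psi(x)=\tfrac12\int_0^w\omega-\tfrac w2\,\omega(\gamma w)+O(L\rho^2w^3).$$

For $\gamma=0$, this is $O(\rho^2w^2)$, which sums to $O(b)$.

For $\gamma=\frac12$, the main term has absolute value at most $w^2(\omega'(w)-\omega'(0))$. The Poincaré inequality gives

$$\omega'(w)-\omega'(0)\le\min\{\rho^2,\ w\sup\|\nabla^3\psi\|_F^2\}.$$

To bound the third derivative, let $\mathcal L=\partial_t+\frac12\Delta+\nabla\phi_k\cdot\nabla$. Differentiating $\partial_t\phi_k+\frac12\Delta\phi_k+\frac12|\nabla\phi_k|^2=0$ gives

$$\mathcal L\|\nabla^2\phi_k\|_F^2\ge\|\nabla^3\phi_k\|_F^2-2L\rho^2,\qquad\mathcal L\|\nabla^3\phi_k\|_F^2\ge-6L\|\nabla^3\phi_k\|_F^2.$$

Away from $t=1$, spatial derivatives of order at least three are bounded, since they are scaled cumulants of strongly log-concave laws. We may therefore apply Dynkin's formula over a time $\min\{1/L,(1-t)/2\}$, which yields

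$$\|\nabla^3\phi_k(\cdot,t)\|_F^2\le C\rho^2\big(L+(1-t)^{-1}\big).$$

Use the bound $\rho^2$ for steps with $1-t^+\le4\delta$, and the derivative bound for the others. The errors sum to at most $C\rho^2\delta^2(L+\ell)\le C\varepsilon$. ∎

**Lemma B.3 (Upper bound for mixtures).** *Everywhere, $V\le\operatorname{LSE}_kV_k+C\varepsilon\ell$.*

*Proof.* Run any policy from the given point. Let $\lambda=1-A\varepsilon\ge\frac12$, where the absolute constant $A$ is chosen below. Put $\chi(s)=1-e^{-s}$ and $\chi_{kj}=\chi(|D_{kj}|^2/\rho)$. Define

$$\Lambda=\operatorname{LSE}_k(\lambda M_k),\qquad\Pi=\operatorname{LSE}_{k,j}(\lambda M_k+\lambda M_j+\chi_{kj}),$$

so that $0\le\Pi-2\Lambda\le1$. For one round, set

$$r_k=e^{\lambda M_k-\Lambda},\quad\mu_k=w|a-u_k|^2,\quad g_{kj}=v\,\mathbb E|D_{kj}^+-D_{kj}^-|^2,\quad G=\sum_{k,j}r_kr_jg_{kj}.$$

By (7), $g_{kj}\le4\rho^2v^2\le C\varepsilon^2$.

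*Step 1: one pair.* Dropping the indices $kj$, we claim that

$$\lambda(M_k^--M_k+M_j^--M_j)+\mathbb E\chi^+-\chi\ge c_1g/\varepsilon-C_1(\mu_k+\mu_j).\tag{11}$$

By (7), the changes of $M_k$, $M_j$ and $\chi$ in the drift move are $O(\mu_k+\mu_j)$, and so is $v|D^-|^2$.

For the noise move, let $s^\pm=|D^\pm|^2/\rho$. Then $\mathbb Es^+=s^-+g/(v\rho)\le s^-+1$. The Poincaré inequality gives $\operatorname{Var}s^+\le16(v|D^-|^2+g)$. Since $\chi''\ge-1$,

$$\mathbb E\chi^+\ge\chi\big(s^-+g/(v\rho)\big)-8(v|D^-|^2+g).$$

If $s^-\le1$, the first term exceeds $\chi^-$ by at least $e^{-2}g/(4\varepsilon)$, and half of this absorbs $8g$. If $s^->1$, then $g/\varepsilon\le16\rho v\le16v|D^-|^2$. In both cases (11) follows.

*Step 2: the increment of $\Pi$.* Let $\mathcal I=-\log\sum_kr_ke^{-C_1\mu_k}\ge0$. The weights $\varpi_{kj}\propto r_kr_je^{\chi_{kj}}$ are within a factor $e$ of $r_kr_j$. Convexity of $\operatorname{LSE}$ and (11) give

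$$\mathbb E\Pi^+-\Pi\ge\log\sum_{k,j}\varpi_{kj}\,e^{c_1g_{kj}/\varepsilon}e^{-C_1(\mu_k+\mu_j)}.$$

The sum is at least $e^{-1-2\mathcal I}$. Since $c_1g_{kj}/\varepsilon\le1$, it is also at least $1+c_1G/(e\varepsilon)-4e\mathcal I$. Use the first bound when $\mathcal I\ge1/(8e)$ and the second otherwise. This gives

$$\mathbb E\Pi^+-\Pi\ge cG/\varepsilon-C\mathcal I,\tag{12}$$

with constants independent of $A$.

*Step 3: the increment of $\Lambda$.* Choose $j$ with $\sum_kr_kg_{kj}\le G$, and let

$$F_k=(M_k^+-M_k^-)-(M_j^+-M_j^-)+\sqrt v\,(u_j^--a)\cdot\xi.$$

Then $M_k^+-M_k^--F_k$ is centered and does not depend on $k$. Also, $F_k$ is centered, has Hessian norm at most $2Lv$, and has variance at most $v|u_k^--a|^2+g_{kj}$.

Apply Jensen's inequality, Lemma B.1, (7) and $v\le e^\delta w$. For $A$ sufficiently large,

$$\mathbb E\Lambda^+-\Lambda\le\log\sum_kr_k\exp\Big(\tfrac\lambda2(\lambda-1+C\varepsilon)\mu_k+g_{kj}\Big)\le\log\sum_kr_ke^{-A\varepsilon\mu_k/8+g_{kj}}.$$

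Separate the two factors by Cauchy–Schwarz, and use concavity of $x\mapsto x^{A\varepsilon/(4C_1)}$. The result is

$$\mathbb E\Lambda^+-\Lambda\le CG-cA\varepsilon\,\mathcal I.\tag{13}$$

*Step 4: conclusion.* Choose an absolute constant $A'$ large enough, and then $A$ large enough. By (12) and (13), $\Lambda-A'\varepsilon\Pi$ is a supermartingale. It equals $(1-2A'\varepsilon)\Lambda+O(\varepsilon)$, so the expected final value of $\Lambda$ exceeds its initial value by at most $C\varepsilon$. Moreover,

$$\operatorname{LSE}_kM_k\le\Lambda/\lambda\le\operatorname{LSE}_kM_k+(\lambda^{-1}-1)\log K.$$

The final value of $\operatorname{LSE}_kM_k$ is the policy's reward minus its cost, which proves the lemma. ∎

**Lemma B.4 (Lower bound for mixtures).** *Fix an absolute constant $A_0$. Let $r$ be a probability vector. Suppose that $\theta(t)|\nabla\phi_k^\delta-\nabla\phi_j^\delta|^2(x,t)\le A_0\ell$ whenever $r_k,r_j\ge e^{-2\ell}$. Then*

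$$\phi^\delta(x,t)\ge\sum_kr_k\phi_k^\delta(x,t)+\operatorname{Ent}(r)-C\varepsilon\ell^2.$$

*Proof.* We construct a randomized policy together with a martingale $r$ in the simplex, and we track

$$\Phi=\sum_kr_kM_k+\operatorname{Ent}(r)\le\operatorname{LSE}_kM_k.$$

Initially $M_k=\phi_k^\delta(x,t)$. It suffices to show that $\mathbb E\Phi$ decreases by at most $C\varepsilon\ell^2$ in total. Call $k$ *active* if $r_k>0$, and let $A\ge2A_0$ be a large absolute constant. Each round has four parts.

1. *Prune.* For each $k$ with $0<r_k<e^{-2\ell}$, jump to vertex $k$ with probability $r_k$. If no jump occurs, delete these indices and renormalize.
2. *Test.* If an active pair has $\theta|D_{kj}|^2>A\ell$, declare *failure* and replace $r$ by a vertex drawn from $r$.
3. *Drift.* Use the action $a=\sum_kr_ku_k$.
4. *Noise.* Put $x_k=\sqrt v\,(u_k^--\sum_jr_ju_j^-)\cdot\xi$. Let $\mathcal G$ be the event that $|x_k|\le\frac12$ for all active $k$, and set $r_k^+=r_k(1+x_k\mathbf 1_{\mathcal G})$.

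Before the first round, we prune and apply part 4 to the initial noise, which has variance $\gamma w(t)$. Each operation preserves the mean of $r$; for part 4, this is because $\mathcal G$ is symmetric in $\xi$.

Each index is pruned at most once. So pruning costs at most $CK\ell e^{-2\ell}\le C\delta$ in expected entropy. Failure costs at most $\log K$.

*Drift and noise.* Let $S=\sum_kr_k|u_k-\sum_jr_ju_j|^2$, and define $S^-$ likewise. By (7), the drift move lowers $\Phi$ by at most

$$\tfrac w2(1+Lw)S\le\tfrac w2(1+C\varepsilon)S^-.$$

The test ensures that $\operatorname{Var}x_k\le\eta_0:=CA\varepsilon\ell$ for active $k$. Thus $\mathbb P(\mathcal G^c)\le2Ke^{-1/(8\eta_0)}\le e^{-12\ell}$, by (5).

The noise move raises $\sum_kr_kM_k$, in expectation, by $\sum_kr_k\mathbb E[x_k\mathbf 1_{\mathcal G}F_k]$, where

$$F_k=M_k^+-M_k^--\sum_jr_j(M_j^+-M_j^-).$$

For active $k$ we have $\operatorname{Var}F_k\le\eta_0+C\varepsilon^2\le1$. Gaussian integration by parts shows that this gain is $vS^-+O(e^{-3\ell})$.

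The expected entropy decrease is $\mathbb ED_{\rm KL}(r^+\|r)$. Expand $(1+x)\log(1+x)$ with a fourth-order remainder. The odd terms vanish by symmetry, which leaves $\frac v2S^-(1+O(\eta_0))$. In particular, $\mathbb E\sum vS^-\le4\log K$, where the sum is over all noise moves.

Except in the last two rounds, $v\ge w$. So each earlier round lowers $\mathbb E\Phi$ by at most $C\eta_0vS^-+Ce^{-3\ell}$, and so does the initial noise. The last two rounds cost at most $C\eta_0$. The total is at most $C\varepsilon\ell^2$.

*Probability of failure.* Fix $k\ne j$, write $D=D_{kj}$, and put

$$\Xi=(r_kr_j)^{1/4}\exp(c_0\theta|D|^2)$$

for a small absolute $c_0$. By concavity, pruning does not increase $\mathbb E\Xi$. While both indices are active,

$$\mathbb E\sqrt{(1+x_k\mathbf 1_{\mathcal G})(1+x_j\mathbf 1_{\mathcal G})}\le1-\tfrac1{12}\mathbb E[(x_k-x_j)^2\mathbf 1_{\mathcal G}]\le e^{-v|D^-|^2/24}.$$

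For a $1$-Lipschitz function $F$ and $0\le s<\frac12$, one has $\log\mathbb Ee^{sF(\xi)^2}\le s\,\mathbb EF(\xi)^2/(1-2s)$ (Aida et al., 1994). Apply this to $|D^+|/(2L\sqrt v)$. With $\theta^+\le\min\{\theta+2v,1/\rho\}$ and (7), we get

$$\tfrac12\log\mathbb Ee^{2c_0\theta^+|D^+|^2}\le c_0(\theta+3v)|D^-|^2+C\rho v.$$

The drift move changes $\theta|D|^2$ by at most $CLwA\ell$. By Cauchy–Schwarz, the drift and noise moves together satisfy

$$\log\frac{\mathbb E\Xi^+}{\Xi}\le\frac v\theta\Big(-\frac{\theta|D^-|^2}{100}+C+Cc_0A\ell\Big).$$

If $\theta|D|^2\ge A\ell/2$, the right side is negative, for $c_0$ small and $A$ large. Otherwise it is at most $\log2$, and $\Xi\le e^{c_0A\ell/2}$. The latter bound also holds after the initial pruning.

Hence $\Xi$, stopped just before failure, has mean at most $(N+2)e^{c_0A\ell/2}$. If this pair causes failure, then $\Xi\ge e^{-\ell+c_0A\ell}$. A union bound gives

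$$\mathbb P(\text{failure})\le K^2(N+2)e^{\ell-c_0A\ell/2}\le e^{-\ell}$$

for $A$ large. The expected cost of failure is therefore at most $\delta$. ∎

**Lemma B.5 (Competing modes have similar drifts).** *Let $r_k=e^{\phi_k-\phi}$ and $D=\nabla\phi_k-\nabla\phi_j$. Evaluated at $(X_t,t)$,*

$$\mathbb E_{\mathbb Q}\big[\sqrt{r_kr_j}\,e^{\theta(t)|D|^2/32}\big]\le2.$$

*Proof.* We use a weighted form of the classical Hellinger-process computation. Write $G_k=\nabla^2\phi_k$ and $e_k=\nabla\phi_k-\nabla\phi$. Under $\mathbb Q$,

$$\mathrm dr_k=r_k\,e_k\cdot\mathrm dW,\qquad\mathrm d\nabla\phi_k=G_k(\mathrm dW-e_k\,\mathrm ds).$$

On $[0,t]$, let $\alpha(s)=(\theta(t)-t+s)_+/32$, so that $\alpha\le1/(32L)$. By Itô's formula, the drift of $\sqrt{r_kr_j}\,e^{\alpha|D|^2}$ divided by its value is

$$\big(\alpha'-\tfrac18\big)|D|^2-\alpha\,D\cdot(G_k+G_j)D+2\alpha^2|(G_k-G_j)D|^2+\alpha\|G_k-G_j\|_F^2.$$

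The first three terms sum to at most $(\frac1{32}-\frac18+\frac1{16}+\frac1{128})|D|^2\le0$. The last term is at most $4\alpha\rho^2$, whose integral is at most $\frac1{16}$. Initially $D=m_k-m_j$, so $\alpha(0)|D|^2\le\frac18$. Localization and Fatou's lemma bound the expectation by $e^{3/16}\le2$. ∎
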